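\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\SOC}[2]{{\mathcal{L}^{#2}_{#1}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\interior}{\mathrm{int}\,}
\newcommand{\closure}{\mathrm{cl}\,}
\newcommand{\epi}{\mathrm{epi}\,}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\inProd}[2]{\langle #1 , #2 \rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}

\title{Strictly convex homogeneous cones are Lorentz cones:\\ a proof without $T$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a determinant and a rescaling, we give a short proof of the theorem of Ito and Louren\c{c}o that a strictly convex homogeneous cone of dimension $n \geq 3$ is isomorphic to a Lorentz cone. The proof needs no structure theory of homogeneous cones. It also shows that the $p$-cones with $n\geq 3$ and $p \neq 2$ are not homogeneous, including the cases $p = 1$ and $p = \infty$.
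\end{abstract}

\section{Introduction}
We give a direct proof that every strictly convex homogeneous cone in $\R^n$, $n \geq 3$, is isomorphic to the Lorentz cone $\SOC{2}{n}$. Ito and Louren\c{c}o \cite{IL17} proved this in order to show that the $p$-cones $\SOC{p}{n}$ with $p \neq 2$ are not homogeneous. The question had been raised by Gowda and Trott \cite{GT14}, who settled the cases $p = 1$ and $p=\infty$.

The argument in \cite{IL17} is brief, but it starts from Vinberg's theorem \cite{V63} that every homogeneous cone comes from a $T$-algebra, and most of the difficulty lies in that theorem. It also uses the Lyapunov ranks and automorphism groups computed in \cite{GT14}. Ito and Louren\c{c}o later found a second proof \cite{IL19}, which applies to the $p$-cones only. The proof below uses none of these results. Besides calculus and elementary convexity, it needs only the closed subgroup theorem and Sard's theorem. Both are used once, to see that a transitive action is infinitesimally transitive, a fact on which Vinberg's theory also depends.

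The closest earlier arguments come from projective geometry, where one studies the larger class of \emph{quasi-homogeneous} convex domains, whose automorphism groups act cocompactly. Benz\'ecri \cite{B60} showed by rescaling that such a domain is an ellipsoid if it has an osculating ellipsoid at one boundary point, see Theorems 2.7 and 2.8 in \cite{J03} and the related work of Soci\'e-M\'ethou \cite{S02}. Jo proved that a strictly convex quasi-homogeneous domain with twice differentiable boundary is an ellipsoid, see Theorem 5.1 in \cite{J03}. Extending a result of Benoist \cite{B03}, Jo also showed that differentiability can be replaced by non-discreteness of the automorphism group, see Section 5.3 in \cite{J03}. This last result contains the classification considered here, but it comes after a classification of the strictly convex quasi-homogeneous affine domains.

Our rescaling step (Propositions \ref{prop:limit} and \ref{prop:lorentz}) is Benz\'ecri's, and we prove the case we need. The obstacle to using it is that a strictly convex boundary need not have an osculating ellipsoid anywhere. The point of this note is that, for a homogeneous cone, a single determinant removes the obstacle. That determinant is itself a classical tool for studying open orbits, see, for example, Goldman and Hirsch \cite{GH86}. Only the combination is claimed to be new.

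The proof has three steps. First, the determinant of $n$ suitable infinitesimal automorphisms is a nonzero polynomial that vanishes on the boundary of the cone. Second, a polynomial of least degree with this property shows that a piece of the boundary is smooth, and strict convexity gives a point of positive curvature in that piece. Third, when we magnify the cone around this point it converges to a Lorentz cone, and homogeneity forces the limit to be isomorphic to the original cone.

\section{Preliminaries on convex cones}\label{sec:prel}
We write $\inProd{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\interior \K$, $\closure \K$, $\partial \K$ for the interior, closure and boundary of $\K$. A convex cone $\K \subseteq \R^n$ is \emph{proper} if it is closed, has nonempty interior and is \emph{pointed}, that is, $\K \cap -\K = \{0\}$. Two cones are \emph{isomorphic} if a linear bijection maps one onto the other. The linear bijections mapping $\K$ onto itself form the group $\Aut(\K)$, and a proper cone is \emph{homogeneous} if $\Aut(\K)$ is transitive on $\interior \K$.

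A convex cone has the same interior as its closure, and its automorphisms preserve that closure. As in \cite{IL17}, we make no distinction between the homogeneity of $\K$, $\interior \K$ and $\closure \K$, so it is enough to work with proper cones.

For $1 \leq p \leq \infty$, the \emph{$p$-cone} is $\SOC{p}{n} = \{(t,x) \in \R \times \R^{n-1} \mid t \geq \norm{x}_p\}$. When $n \geq 3$, it will be convenient to use coordinates $(s,u,t) \in \R \times \R^{n-2} \times \R$ and to replace $\SOC{2}{n}$ by
\[
\Lor = \{(s,u,t) \mid s \geq 0,\ t \geq 0,\ st \geq \norm{u}^2\},
\]
which is mapped onto $\SOC{2}{n}$ by $(s,u,t) \mapsto (s+t,s-t,2u)$. Its interior is given by $s > 0$ and $t > \norm{u}^2/s$. For $\alpha,\beta > 0$ and $w \in \R^{n-2}$, the maps
\[
(s,u,t) \mapsto (\alpha^2 s, \alpha\beta u, \beta^2 t), \qquad
(s,u,t) \mapsto (s,\, u + sw,\, t + 2\inProd{u}{w} + s\norm{w}^2)
\]
are automorphisms of $\Lor$. Applied in turn, they send $(1,0,1)$ to $(\alpha^2, \alpha^2 w, \beta^2 + \alpha^2\norm{w}^2)$, which is an arbitrary interior point. Hence $\SOC{2}{n}$ is homogeneous.

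Every proper cone $\K$ of dimension $n\geq 3$ can be written as an epigraph. Choose coordinates in which $(0,0,1) \in \interior \K$ and let
\[
F(s,u) = \min\{t \mid (s,u,t) \in \K\}.
\]
The minimum exists because $\K$ is closed, $(0,0,1) \in \interior \K$ and $(0,0,-1) \notin \K$. The function $F:\R^{n-1} \to \R$ is \emph{sublinear}, that is, convex and positively homogeneous, so it is continuous. Therefore $\K = \epi F = \{(s,u,t) \mid t \geq F(s,u)\}$ and $\partial \K$ is the graph of $F$.

\subsection{Strictly convex cones}
A \emph{face} of $\K$ is a convex subset that contains the endpoints of every segment in $\K$ whose relative interior it meets. A proper cone $\K$ is \emph{strictly convex} if all its faces other than $\K$ have dimension at most $1$. Such faces lie in $\partial \K$, and every boundary point lies in one that is cut out by a supporting hyperplane. So $\K$ is strictly convex if and only if
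\begin{equation}\label{eq:strict}
x + y \in \interior \K \quad \text{for all linearly independent } x,y \in \K.
\end{equation}
By the equality case of Minkowski's inequality, $\SOC{p}{n}$ satisfies \eqref{eq:strict} when $1 < p < \infty$. Furthermore, if $\epi F$ is a strictly convex cone, then $u \mapsto F(1,u)$ is a strictly convex function. This follows by applying \eqref{eq:strict} to $(1,u,F(1,u))$ and $(1,v,F(1,v))$ with $u \neq v$.

\section{Automorphism groups}
In this section we draw two consequences of homogeneity. For the first one, we recall two textbook facts, see Chapters 20 and 6 of \cite{L13}.
\begin{enumerate}[label=({\it \alph*})]
\item \emph{Closed subgroup theorem.} A closed subgroup $G$ of $\mathrm{GL}_n(\R)$ is an embedded smooth submanifold. Its tangent space at $Q \in G$ is $\{XQ \mid X \in \mathfrak{g}\}$, where $\mathfrak{g} = \{X \mid \exp(\tau X) \in G \text{ for all } \tau \in \R\}$.\label{fact:cartan}
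\item \emph{Sard's theorem.} The critical values of a smooth map from a manifold to $\R^n$ have measure zero. In particular, if the image has nonempty interior, then the differential is surjective at some point.\label{fact:sard}
\end{enumerate}

\begin{proposition}\label{prop:poly}
If $\K \subseteq \R^n$ is a homogeneous cone, then some nonzero polynomial of degree $n$ vanishes on $\partial \K$.
\end{proposition}
\begin{proof}
The group $G = \Aut(\K)$ is closed in $\mathrm{GL}_n(\R)$. For $e \in \interior \K$, the map $Q \mapsto Qe$ sends $G$ onto $\interior \K$, so its differential is surjective at some $Q$ by \ref{fact:sard}. Let $x_0 = Qe$. By \ref{fact:cartan}, there are $X_1,\ldots,X_n \in \mathfrak{g}$ such that $X_1x_0,\ldots,X_nx_0$ is a basis of $\R^n$. Then
\[
D(x) = \det(X_1x,\ldots,X_nx)
\]
is a nonzero polynomial of degree $n$.

Let $x \in \partial \K$ and let $\ell$ be a nonzero linear functional with $\ell \geq 0$ on $\K$ and $\ell(x) = 0$. The function $\tau \mapsto \ell(\exp(\tau X_i)x)$ has a minimum at $\tau = 0$, so $\ell(X_ix) = 0$. Thus all the vectors $X_ix$ lie in the hyperplane $\ker \ell$, and $D(x) = 0$.
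\end{proof}

The second consequence is a case of Benz\'ecri's closed orbit theorem \cite{B60}.

\begin{proposition}\label{prop:limit}
Let $\K_1,\K_2,\ldots$ be mutually isomorphic homogeneous cones in $\R^n$ and let $\mathcal{C}\subseteq \R^n$ be a proper cone. Suppose that
\begin{enumerate}[label=({\it \roman*})]
\item some point $e$ is interior to $\mathcal{C}$ and to every $\K_k$,\label{it:e}
\item each point of $\interior \mathcal{C}$ belongs to $\K_k$ for all large $k$,\label{it:in}
\item if $x_k \in \K_k$ for all $k$, then every accumulation point of $(x_k)$ belongs to $\mathcal{C}$.\label{it:out}
\end{enumerate}
Then $\mathcal{C}$ is isomorphic to $\K_1$.
\end{proposition}
\begin{proof}
By homogeneity and \ref{it:e}, there are linear bijections $A_k$ with $A_k\K_1 = \K_k$ and $A_ke = e$.

If $(A_k)$ is unbounded, then $(A_k/\norm{A_k})$ has an accumulation point $B \neq 0$ with $Be = 0$, and $B\K_1 \subseteq \mathcal{C}$ by \ref{it:out}. For all small $x$ we get $\pm Bx = B(e \pm x) \in \mathcal{C}$. Since $\mathcal{C}$ is pointed, $B = 0$, a contradiction. If $(A_k^{-1})$ is unbounded, then in the same way \ref{it:in} gives $B \neq 0$ with $Be = 0$ and $B(\interior \mathcal{C}) \subseteq \K_1$, which contradicts the pointedness of $\K_1$.

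Both sequences are therefore bounded, so a subsequence of $(A_k)$ converges to an invertible map $A$. We have $A\K_1 \subseteq \mathcal{C}$ by \ref{it:out} and $A^{-1}(\interior \mathcal{C}) \subseteq \K_1$ by \ref{it:in}. Taking closures gives $A\K_1 = \mathcal{C}$.
\end{proof}

\section{Main result}
We first find a boundary point at which the cone agrees with $\Lor$ to second order.

\begin{proposition}\label{prop:round}
A strictly convex homogeneous cone $\K \subseteq \R^n$ with $n \geq 3$ is isomorphic to $\epi F$ for some sublinear function $F:\R^{n-1}\to\R$ satisfying
\begin{equation}\label{eq:round}
F(1,u) = \norm{u}^2 + o(\norm{u}^2) \quad \text{as } u \to 0.
\end{equation}
\end{proposition}
\begin{proof}
Write $\K = \epi F_0$ as in Section \ref{sec:prel}. By Proposition \ref{prop:poly}, there are nonzero polynomials vanishing on the graph of $F_0$. Let $P(s,u,t)$ be one of least degree. It must involve $t$, because the graph projects onto the whole $(s,u)$-space. So $\partial P/\partial t$ is a nonzero polynomial of smaller degree, and it is nonzero at some point $(z,F_0(z))$. By continuity we can take $z \neq 0$ and, after a linear change of the coordinates $(s,u)$, we can assume $z = (1,0)$. Since $F_0$ is continuous and $P(s,u,F_0(s,u)) = 0$, the implicit function theorem shows that $F_0$ is smooth near $z$.

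The function $f(u) = F_0(1,u)$ is thus smooth on a neighborhood of some ball $\norm{u} \leq r$ with $r>0$. It is also strictly convex, so for small $\varepsilon > 0$ the function
\[
f(u) - f(0) - \inProd{\nabla f(0)}{u} - \varepsilon\norm{u}^2
\]
is positive on the sphere $\norm{u} = r$. As it vanishes at $0$, its minimum over the ball is attained at an interior point $u_0$. There $\nabla^2 f(u_0) - 2\varepsilon I$ is positive semidefinite, so $\nabla^2 f(u_0)$ is positive definite.

Choose an invertible matrix $M$ with $M^T \nabla^2 f(u_0) M = 2I$ and let
\[
F(s,u) = F_0(s, su_0 + Mu) - sf(u_0) - \inProd{\nabla f(u_0)}{Mu}.
\]
We have only changed variables linearly and subtracted a linear function, so $F$ is sublinear and $\epi F$ is isomorphic to $\K$. Taylor's formula for $f$ at $u_0$ gives \eqref{eq:round}.
\end{proof}

Next, we magnify the cone around that point.

\begin{proposition}\label{prop:lorentz}
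Let $n\geq 3$ and let $F:\R^{n-1}\to\R$ be a sublinear function satisfying \eqref{eq:round}. If $\epi F$ is a homogeneous cone, then it is isomorphic to $\SOC{2}{n}$.
\end{proposition}
\begin{proof}
Let $F_k(s,u) = F(k^2s,ku)$. The cones $\K_k = \epi F_k$ are all isomorphic to $\K_1 = \epi F$. We check the conditions of Proposition \ref{prop:limit} for $\mathcal{C} = \Lor$.

By \eqref{eq:round}, $F(s,0) = 0$ for $s > 0$, so \ref{it:e} holds with $e = (1,0,1)$. Also, $\K_1$ is pointed and contains $(1,0,0)$, so $F(s,0) > 0$ for $s < 0$. Consequently, if $(s_k,u_k) \to (s,u)$, possibly along a subsequence, then
\begin{align}
F_k(s_k,u_k) &= k^2s_k\,F\Big(1,\frac{u_k}{ks_k}\Big) \to \frac{\norm{u}^2}{s} && \text{if } s > 0, \label{eq:pos}\\
F_k(s_k,u_k) &= k^2\,F\Big(s_k,\frac{u_k}{k}\Big) \to +\infty && \text{if } s < 0. \label{eq:neg}
\end{align}
Condition \ref{it:in} follows from \eqref{eq:pos}. For \ref{it:out}, let $x = (s,u,t)$ be an accumulation point of a sequence $x_k \in \K_k$. Then $s \geq 0$ by \eqref{eq:neg}. If $s > 0$, then $x \in \Lor$ by \eqref{eq:pos}. If $s = 0$, we apply the previous case to $x_k + (\delta,0,0) \in \K_k$ and let $\delta \downarrow 0$.
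\end{proof}

We can now prove the theorem of Ito and Louren\c{c}o.

\begin{theorem}
A convex cone $\K$ with strictly convex closure is homogeneous if and only if $\closure \K$ is isomorphic to one of $\{0\}$, $\R_+$, $\R^2_+$, $\SOC{2}{n}$.

Moreover, for $n \geq 3$ and $1 \leq p \leq \infty$, the cone $\SOC{p}{n}$ is homogeneous only if $p = 2$.
\end{theorem}
\begin{proof}
We may assume that $\K$ is closed. A proper cone of dimension at most $2$ is isomorphic to $\{0\}$, $\R_+$ or $\R_+^2$, and positive diagonal matrices act transitively on the interiors of these cones. In dimension $n \geq 3$, we saw in Section \ref{sec:prel} that $\SOC{2}{n}$ is homogeneous, and the converse follows from Propositions \ref{prop:round} and \ref{prop:lorentz}. This proves the first assertion.

Now let $n \geq 3$ and $1 < p < \infty$, and suppose that $\SOC{p}{n}$ is homogeneous. Being strictly convex, it is isomorphic to $\SOC{2}{n}$. Hence there is a quadratic form $q$ that vanishes on $\partial \SOC{p}{n}$ and equals $1$ at the interior point $(1,0,\ldots,0)$. Restrict $q$ to the first three coordinates. Since it vanishes at $(1,\pm 1,0)$ and $(1,0,\pm 1)$, we have
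\[
q(t,x_1,x_2) = t^2 - x_1^2 - x_2^2 + c\,x_1x_2
\]
for some $c\in\R$. It also vanishes at $(2^{1/p},1,\pm 1)$, so $2^{2/p} - 2 \pm c = 0$ for both signs. Therefore $p = 2$.

Finally, let $p \in \{1,\infty\}$. A polynomial that vanishes on a facet of a cone is divisible by the linear form defining that facet. By Proposition \ref{prop:poly}, a homogeneous cone in $\R^n$ then has at most $n$ facets. But $\SOC{1}{n}$ has $2^{n-1}$ facets and $\SOC{\infty}{n}$ has $2(n-1)$, and both numbers exceed $n$ when $n \geq 3$.
\end{proof}

\end{document}
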